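# Noise Balance and the Limits of Weight Averaging in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight averaging is often proposed as a substitute for learning-rate decay, and the theory of quadratic losses supports this proposal. It has remained open whether the substitution works when the minima form a curved valley, as they do in models with a rescaling symmetry. We show that it fails and determine how much is lost. The cause is the law of balance: gradient noise moves the parameters along the valley by a deterministic drift, and an average over this motion leaves the valley. For a constant learning rate $\eta$ and a horizon $n=O(\eta^{-2})$, the best excess loss over all deterministic nonnegative averaging weights has exact order $1/n+\eta^{8/5}$, whereas a cooldown reaches $1/n$. Averaging therefore matches decay if and only if $\eta=O(n^{-5/8})$. We also find the optimal order for all slowly varying schedules. At a constant rate, the optimal final window has parabolic weights and length of order $\eta^{-8/5}$, and we compute its loss with the sharp constant.

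## I. Introduction

Stochastic gradient descent (SGD) with learning rates $\eta_k$ is the iteration

$$\theta_{k+1}=\theta_k-\eta_k\nabla\ell(\theta_k,x_k),\tag{1}$$

where the minibatches $x_k$ are i.i.d. and $L(\theta)=\mathbb E\,\ell(\theta,x)$ is the loss. The noise in the final model can be reduced in two ways. One can decay the learning rate, or one can keep it large and return an average

$$\bar\theta=\sum_{k=1}^n\omega_k\theta_k,\qquad \omega_k\ge0,\quad \sum_k\omega_k=1.\tag{2}$$

Polyak–Ruppert averaging, exponential moving averages and checkpoint merging all have this form. Can a good choice of weights always replace the decay?

The existing theory suggests that it can. At an isolated minimum, uniform averaging is asymptotically efficient for $\eta_k\propto k^{-\gamma}$ with $1/2<\gamma<1$ [2], and general weights are treated in [3]. At a constant rate, the average has bias $O(\eta)$ on smooth strongly convex losses [4]. Its excess loss is then

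$$O(1/n+\eta^2),\tag{3}$$

so no decay is needed as long as $n\eta^2=O(1)$. Averaging and decay have also been matched in quadratic models [5], and Meterez et al. [6] prove near-minimax rates for averaging with horizon-free schedules in linear regression. Experiments disagree with one another. Some find that averaging tracks decay [6, 7], while others find a gap [8, 9].

The minima of neural networks are not isolated. The closest result for this case is due to Dereich and Kassing [10], who prove a central limit theorem for the average near a manifold of minima when $3/4<\gamma<1$. They ask which learning rates and weights should be used there, and give a partial answer. To our knowledge, no lower bound valid for all weights has been proved in this setting, and the optimal weights were unknown.

We answer the question using the law of balance of Ziyin, Li and Ueda [1]. Section II turns that law into an estimate for the motion of SGD along a valley over short time windows. Section III uses the estimate to find the loss of every averaging scheme, the best loss for every admissible schedule, and the optimal kernel. In particular, the term $\eta^2$ in (3) becomes $\eta^{8/5}$. The proofs are collected in Appendix A.

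## II. Noise Balance along a Valley

### A. Symmetry and the Drift of SGD

Suppose that $\ell(\lambda u,w/\lambda,x)=\ell(u,w,x)$ for all $\lambda>0$. Then $u\cdot\nabla_u\ell=w\cdot\nabla_w\ell$, and one step of (1) changes the charge $|u|^2-|w|^2$ by exactly

$$\eta_k^2\left(|\nabla_u\ell|^2-|\nabla_w\ell|^2\right).$$

The observation of [1] is that the first-order noise is absent. In the diffusion approximation, the charge therefore obeys an ordinary differential equation. We need only the feature responsible for this: the noise has no component along the valley.

**Assumption 1.** The loss $L$ is continuous on $\mathbb R^d$ and smooth near a smooth embedded submanifold $M$. Let $P(p)$ be the orthogonal projection onto $T_pM$.

- (a) On $M$ we have $L=L_*$ and $\nabla L=0$. The Hessian $H(p)$ is positive semidefinite with kernel $T_pM$.
- (b) Near $M$, $\mathbb E\nabla\ell=\nabla L$, and $\theta\mapsto\nabla\ell(\theta,\cdot)$ is locally Lipschitz as a map into $L^6$.
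- (c) For $p\in M$, $P(p)\nabla\ell(p,x)=0$ almost surely.

Condition (c) holds whenever the per-sample losses are constant on $M$. This is the case if $M$ is the orbit of a symmetry, or if all points of $M$ represent the same predictor.

Let $C$ be the gradient covariance. For $p\in M$, define

$$b(p)=-\tfrac12P\,\nabla^3L[\Omega],\qquad \Omega=\int_0^\infty e^{-tH}Ce^{-tH}\,dt,\tag{4}$$

where $(\nabla^3L[\Omega])_i=\sum_{j,k}\Omega_{jk}\,\partial_{ijk}L$. Fix $T>0$ and a solution $p:[0,T]\to M$ of

$$p'(s)=b(p(s)),\qquad p(0)=p_0.\tag{5}$$

### B. The Law of Balance on Short Windows

We consider a sequence of runs indexed by the horizon $n\to\infty$. The initial point, the schedule and the weights may all depend on $n$. We assume that $\theta_1$ is independent of the minibatches and tends to $p_0$ in probability. Thus steps are counted from the arrival of SGD near the valley.

There are two relevant clocks,

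$$t_k=\sum_{j<k}\eta_j,\qquad s_k=\sum_{j<k}\eta_j^2.$$

The first measures relaxation across the valley, and the second measures drift along it. Let $n_0$ be the first $k$ with $t_k\ge\log^2n$. A deterministic, positive, nonincreasing schedule is *admissible* if

$$\eta_1\to0,\qquad \sum_{k\le n}\eta_k^2\le T,\qquad \frac1{\eta_{k+1}}-\frac1{\eta_k}\le\varepsilon_0,\qquad n_0\le\frac n2.\tag{6}$$

The constant $\varepsilon_0>0$ depends only on $L$ and the curve $p$, and is fixed in Appendix A.1. For example, the constant rate $\eta=cn^{-\gamma}$ is admissible for $1/2<\gamma<1$, and also for $\gamma=1/2$ if $c^2\le T$.

Throughout, $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, the schedule or the weights, and $n$ is taken large.

**Theorem 1.** *Let Assumption 1 hold and let the schedule be admissible. There are events $E_n$ with $\mathbb P(E_n)\to1$ and random variables $\Delta_n\to0$ in probability such that, on $E_n$,*

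$$\max_{k\le n}|\theta_k-p(s_k)|\le\Delta_n$$

*and, for $n_0\le k\le l\le n$,*

$$\big|(\theta_l-\theta_k)-(p(s_l)-p(s_k))\big|\le\Delta_n\,(s_l-s_k)+e_{kl}.\tag{7}$$

*Here $\mathbb E[e_{kl}^2;E_n]\lesssim\eta_k$. Also, $\mathbb E[\,|L(\theta_k)-L_*|\,;E_n]\lesssim\eta_k$ for $k\ge n_0$.*

The limiting equation (5) is known from the work of Katzenberger [11], Blanc et al. [12], and Li, Wang and Arora [13]. The additional information we need is (7), which identifies the displacement even when $s_l-s_k\to0$. It relies on condition (c). Noise along the valley would add a Brownian term of size $(s_l-s_k)^{1/2}$.

## III. The Loss of an Averaged Model

An *averaging scheme* is a deterministic choice of weights (2) with $\omega_k=0$ for $k<n_0$. This burn-in is needed for any lower bound, since $\theta_1$ itself may lie on $M$. The weights are otherwise arbitrary and may be tuned with full knowledge of the loss.

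We write $\mathcal E=L(\bar\theta)-L_*$. The notation $\mathcal E\asymp_P r_n$ means

$$\lim_{\delta\to0}\liminf_{n\to\infty}\mathbb P(\delta\le\mathcal E/r_n\le1/\delta)=1.$$

### A. Flat Valleys and Cooldowns

We begin with two cases in which the statistical rate $1/n$ is reached.

**Theorem 2.** *Let Assumption 1 hold.*

*(1) If $M$ is a point or an affine subspace, then for every admissible schedule the uniform average of the last $\lfloor n/2\rfloor$ iterates has $\mathcal E=O_P(1/n)$.*

*(2) Let $M$ be arbitrary, let $\eta$ be an admissible constant rate, and fix $\phi\in(0,1/2)$. With the cooldown*

$$1/\eta_k=1/\eta+\varepsilon_0\,\big(k-(1-\phi)n\big)_+,$$

*the last iterate satisfies $L(\theta_n)-L_*=O_P(1/n)$.*

Thus averaging can replace decay in a flat valley, and decay works in every valley.

### B. Curved Valleys

The remaining case is that chords of the drift curve leave the valley.

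**Assumption 2.** There is $a_0>0$ such that every probability measure $\nu$ on $[0,T]$ satisfies

$$L\Big(\int p\,d\nu\Big)-L_*\ge a_0\,(\operatorname{Var}\nu)^2.$$

Let $\kappa=(I-P)p''$, which is the second fundamental form of $M$ evaluated at $(b,b)$. Assumption 2 holds for all sufficiently small $T$ as soon as $\kappa\ne0$ at $p_0$ (Appendix A.1). Section III.E verifies it for linear networks.

Two numbers summarize an averaging scheme. Divide the run into blocks $I_a=\{k\le n:a\le t_k<a+1\}$ for $a=0,1,\dots$, and let $h_a$ be the first learning rate in $I_a$. Set

$$\rho^2=\sum_ah_a\,\omega(I_a)^2,\qquad v=\sum_k\omega_k(s_k-\bar s)^2,\qquad \bar s=\sum_k\omega_ks_k,$$

where $\omega(I)=\sum_{k\in I}\omega_k$. The number $\rho$ measures the noise that survives averaging. The number $v$ measures the spread of the averaged points along the valley.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For every admissible schedule and every averaging scheme,*

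$$\mathcal E\asymp_P\rho^2+v^2.\tag{8}$$

*Moreover,*

$$\min_\omega\,(\rho^2+v^2)\asymp R_n:=\min_{1\le m\le n}\bigg\{\frac1m+\Big(\sum_{k=n-m+1}^n\eta_k^2\Big)^4\bigg\},\tag{9}$$

*and this order is attained by a uniform average over a final window.*

The two terms in (9) have a simple meaning. A window of $m$ steps reduces the noise to $m^{-1/2}$. During that window SGD drifts a distance of order $D=\sum\eta_k^2$, so the average lies at distance $D^2$ from the valley. The theorem shows that no weights, however irregular, avoid this tradeoff.

In particular, some average attains the rate $1/n$ if and only if, for some fixed $\delta>0$,

$$\sum_{k>(1-\delta)n}\eta_k^2=O(n^{-1/4}).$$

### C. Transition at the Exponent 5/8

Minimizing $1/m+m^4\eta_n^8$ gives the following consequence.

**Corollary 3.1.** *If $\eta_{\lfloor n/2\rfloor}=O(\eta_n)$, and in particular if the rate is constant, the best excess loss over all averaging schemes has exact order*

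$$1/n+\eta_n^{8/5}.$$

*For $\eta=cn^{-\gamma}$, this order is $n^{-\min(1,\,8\gamma/5)}$.*

For $1/2\le\gamma<5/8$, every average is therefore worse than the cooldown of Theorem 2 by a power of $n$. At $\gamma=1/2$ the two rates are $n^{-4/5}$ and $n^{-1}$. A uniform average over a fixed fraction of the run is worse still. By (8), its loss has order $1/n+(n\eta^2)^4$, which does not tend to zero at $\gamma=1/2$.

One can repair averaging by using $\eta=O(n^{-5/8})$ throughout. But then $n\eta^2\to0$, and by Theorem 1 the run makes no progress toward noise balance. A constant rate with averaging thus gives either the implicit regularization of SGD or the optimal rate. A cooldown gives both.

### D. The Optimal Averaging Kernel

Now let $\eta$ be constant, with $n\eta^{8/5}\to\infty$ and $n\eta^2\to T_1\in[0,T]$. Call a scheme *local* if it uses only the last $o(\eta^{-2})$ iterates. When $T_1=0$, every scheme is local. At the point $p(T_1)$, define

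$$\alpha=\operatorname{tr}(H^+C),\qquad\beta=\kappa^{\mathsf T}H\kappa,$$

where $H^+$ is the pseudoinverse. Both numbers are positive under Assumption 2.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let the constant rate $\eta$ be admissible and as above. For every local scheme, every subsequential limit in distribution of $\eta^{-8/5}\mathcal E$, with the value $+\infty$ allowed, has mean at least*

$$\frac58\left(\frac{3\alpha}{5\sqrt5}\right)^{4/5}\beta^{1/5}.\tag{10}$$

*Equality holds for the weights*

$$\omega_k=\int_{(n-k)/m}^{(n-k+1)/m}f(y)\,dy,\tag{11}$$

*where $f(y)=6y(1-y)\mathbf 1_{[0,1]}(y)$ and $m\sim(480\,\alpha/\beta)^{1/5}\eta^{-8/5}$.*

This is the Epanechnikov kernel of density estimation, and the variational inequality that selects it is classical [14].

For another density $f$ of bounded variation on $[0,1]$, with standard deviation $\sigma_f$, the best window gives (10) with $3/(5\sqrt5)$ replaced by $\sigma_f\int f^2$. A uniform window therefore costs about 6% more than the optimum. An exponential moving average, cut off far in its tail, costs about 65% more.

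### E. An Analytical Model

Consider the two-layer linear network

$$\ell=\tfrac12|UWx-y|^2,\qquad y=A_*x+\epsilon,$$

with $U\in\mathbb R^{d_y\times h}$, $W\in\mathbb R^{h\times d_x}$ and $\operatorname{rank}A_*=h$. Assume that $\Sigma=\mathbb E\,xx^{\mathsf T}$ is positive definite and that $\mathbb E|x|^{12}<\infty$. The noise $\epsilon$ is centered and independent of $x$, with covariance $\sigma^2I$, $\sigma>0$, and a finite sixth moment.

**Theorem 5.** *Assumption 1 holds with $M=\{UW=A_*\}$. The drift is $b=(UX,-XW)$, where $X$ is the unique solution of*

$$U^{\mathsf T}UX+XWW^{\mathsf T}=\frac{\sigma^2}2\Big(d_y\,W\Sigma W^{\mathsf T}-(\operatorname{tr}\Sigma)\,U^{\mathsf T}U\Big).\tag{12}$$

*The constants in (10) are*

$$\alpha=\sigma^2h(d_x+d_y-h),\qquad \beta=4\|UX^2W\Sigma^{1/2}\|_F^2.$$

*For almost every $p_0\in M$, Assumption 2 holds for all sufficiently small $T$. If $h=1$, it holds for every $T$ unless $X=0$ at $p_0$.*

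For $h=1$, the right side of (12) is half the difference between the total gradient variances of the two layers. The exceptional starting points are thus exactly the noise-balanced points of [1].

## IV. Conclusion

In a curved valley, the drift toward noise balance limits how long the iterates of SGD can usefully be averaged. We determined this limit for all averaging weights and all admissible schedules. At a constant rate, averaging replaces decay precisely when $\eta=O(n^{-5/8})$, while a flat valley permits $\eta=O(n^{-1/2})$.

The results concern plain SGD at small learning rates, near valleys that are nondegenerate in the normal directions. They do not cover negative or data-dependent weights, or adaptive optimizers. We also do not claim that this mechanism explains all of the gaps observed in [8, 9].

## Appendix A: Theoretical Considerations

### 1. Background

**Geometry.** Near the curve $p$, the nearest-point projection $\pi$ onto $M$ is smooth. It is constant along normal fibers, and $D\pi=P$ on $M$. Put $z(\theta)=\theta-\pi(\theta)$, $V=L-L_*$ and $\tilde H=H+P$.

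By Assumption 1(a), there are a neighborhood $O$ of the curve and $\mu\in(0,1]$ such that, on $O$,

$$V\asymp|z|^2,\qquad \mu V\le|\nabla L|^2\lesssim V,\qquad \mu I\preceq\tilde H\preceq\mu^{-1}I,$$

$$\nabla L=Hz+\tfrac12\nabla^3L[zz^{\mathsf T}]+O(|z|^3).$$

The coefficients are evaluated at $\pi(\theta)$. We fix $\varepsilon_0=\mu/6$.

Let $K\subset O$ be a closed neighborhood of the curve of fixed positive radius. We multiply $V$, $z$ and the functions $Q,\Psi_j$ below by a smooth nonnegative cutoff that is compactly supported in $O$ and equals 1 near $K$. Taylor's formula then applies to them on all of $\mathbb R^d$.

Suppose that $\nu$ has mean $\bar s$ and is supported within distance $\delta$ of $s_*$. Then

$$\int p\,d\nu=p(\bar s)+\tfrac12\operatorname{Var}\nu\,\big(p''(s_*)+O(\delta)\big).$$

Since $z=0$ and $Dz=I-P$ on $M$,

$$z\Big(\int p\,d\nu\Big)=\tfrac12\operatorname{Var}\nu\,\big(\kappa(p(s_*))+O(\delta)\big).\tag{A1}$$

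Hence $\kappa(p_0)\ne0$ implies Assumption 2 for small $T$. Conversely, Assumption 2 implies $\kappa\neq0$ along the whole curve. It then also implies $b\ne0$ and, by (4), $C\ne0$ there.

**Schedules.** By (6), $\eta_j/\eta_{j+1}\le1+\varepsilon_0\eta_j$ and $n\eta_1\ge1$. Therefore

$$\eta_j\le\eta_ke^{\mu(t_k-t_j)/6}\quad(j\le k),\qquad \eta_n\ge\frac1{2n}.\tag{A2}$$

For fixed $c>0$, comparison with an integral shows that $\sum_j\eta_je^{-ct_j}$ and $\sum_{j<k}\eta_je^{-c(t_k-t_j)}$ are bounded.

For $k\in I_a$ we have $h_a/2\le\eta_k\le h_a$. The sum of the rates in a block is at most 2, and it is at least $1/2$ except possibly in the last block. Consequently,

$$h_a|I_a|\asymp1,\qquad\sum_{k\in I_a}\eta_k^2\asymp h_a,\tag{A3}$$

where only the upper bounds are asserted for the last block.

**Probability.** Write $g_k=\nabla\ell(\theta_k,x_k)$, $\xi_k=g_k-\nabla L(\theta_k)$, $z_k=z(\theta_k)$ and $\pi_k=\pi(\theta_k)$. Let $\mathbf 1_k$ be the indicator that $\theta_1,\dots,\theta_k\in K$, and set $E_n=\{\mathbf 1_n=1\}$. We write $\mathbb E_k$ for expectation given $\theta_1,x_1,\dots,x_{k-1}$.

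We use the following form of the martingale central limit theorem [15, Corollary 3.1]. Suppose that the conditional covariances of a martingale difference array sum to a deterministic matrix $\Gamma_\infty$ in the limit, in probability. Suppose also that the sum of the fourth moments tends to zero. Then the row sums converge in law to $N(0,\Gamma_\infty)$.

### 2. Proof of Theorem 1

**Part I: distance to the valley.** If $\theta_k\in K$, then $V(\theta_{k+1})=V+\Xi$, where $V=V(\theta_k)$ and

$$\Xi=-\eta_k\nabla L\cdot g_k+O(\eta_k^2|g_k|^2).$$

It follows that

$$\mathbb E_k\Xi\le-\mu\eta_kV+O(\eta_k^2),\qquad \mathbb E_k|\Xi|^q\lesssim\eta_k^qV^{q/2}+\eta_k^{2q}\quad(q=2,3).$$

Expand $(V+\Xi)^3$ and apply Young's inequality. For a constant $c_1$, this gives

$$\mathbb E_k[V(\theta_{k+1})^3\mathbf 1_{k+1}]\le(1-\mu\eta_k)V(\theta_k)^3\mathbf 1_k+c_1\eta_k^4.\tag{A4}$$

Let $\delta_n^3=\mathbb E[V(\theta_1)^3\mathbf 1_1]$, which tends to zero. Since $\eta_{k+1}^3\ge(1-\mu\eta_k/2)\eta_k^3$, induction yields

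$$\mathbb E[V(\theta_k)^3\mathbf 1_k]\le(2c_1/\mu)\eta_k^3+\delta_n^3e^{-\mu t_k}.$$

Thus

$$\|z_k\mathbf 1_k\|_{L^6}^2\lesssim\zeta_k:=\eta_k+\delta_ne^{-\mu t_k/3}.\tag{A5}$$

By (A2), $\zeta_k\le2\eta_k$ for $k\ge n_0$. This proves the last assertion of the theorem.

By (A4), $V(\theta_k)^3\mathbf 1_k+c_1\sum_{j=k}^n\eta_j^4$ is a nonnegative supermartingale whose initial mean tends to zero. The maximal inequality gives $\max_k|z_k|\mathbf 1_k\to0$ in probability. Since $\sum_k\eta_k^6\to0$, we also have $\max_k\eta_k|g_k|\mathbf 1_k\to0$ in probability.

**Part II: a charge for the valley.** With coefficients evaluated at $\pi(\theta)$, define

$$Q(\theta)=\pi(\theta)-\frac12P\,\nabla^3L\Big[\int_0^\infty e^{-t\tilde H}zz^{\mathsf T}e^{-t\tilde H}dt\Big].$$

The map $D\pi(\theta)$ annihilates the normal space at $\pi(\theta)$ and equals $P+O(|z|)$. Therefore

$$D\pi\,\nabla L=\tfrac12P\nabla^3L[zz^{\mathsf T}]+O(|z|^3),\qquad Dz\,\nabla L=Hz+O(|z|^2).$$

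We have $Hz=\tilde Hz$ and

$$\int_0^\infty e^{-t\tilde H}(\tilde Hzz^{\mathsf T}+zz^{\mathsf T}\tilde H)e^{-t\tilde H}dt=zz^{\mathsf T}.$$

The quadratic terms in $DQ\,\nabla L$ therefore cancel, and

$$DQ\,\nabla L=O(|z|^3),\qquad DQ=P+O(|z|).$$

At a point of $M$, the gradient $g=\nabla\ell$ is almost surely normal. Since $Q$ is exactly quadratic along a normal fiber, $\frac12\mathbb E\,D^2Q[g,g]=b$ there.

Taylor's formula now gives, when $\mathbf 1_j=1$,

$$Q(\theta_{j+1})-Q(\theta_j)=\eta_j^2b(\pi_j)+Y_j+r_j,\tag{A6}$$

where

$$Y_j=-\eta_jDQ(\theta_j)\xi_j+\tfrac12\eta_j^2\big(D^2Q(\theta_j)[g_j,g_j]-\mathbb E_jD^2Q(\theta_j)[g_j,g_j]\big)$$

and

$$|r_j|\lesssim\eta_j|z_j|^3+\eta_j^2|z_j|+\eta_j^3|g_j|^3.$$

Set $Y_j=r_j=0$ when $\mathbf 1_j=0$. The $Y_j$ are martingale differences. By Assumption 1(b) and (c), $\mathbb E_j|DQ(\theta_j)\xi_j|^2\lesssim|z_j|^2$ for $\theta_j\in K$. This is the cancellation behind the law of balance. Together with (A5), it gives

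$$\|Y_j\|_{L^2}\lesssim\eta_j\zeta_j^{1/2},\qquad\|r_j\|_{L^2}\lesssim\eta_j\zeta_j^{3/2}.\tag{A7}$$

**Part III: following the curve.** Both $\sum_j\eta_j^2\zeta_j$ and $\sum_j\eta_j\zeta_j^{3/2}$ tend to zero. By Doob's inequality, the partial sums of $Y_j+r_j$ are uniformly $o_P(1)$. We also have $|Q(\theta_j)-\pi_j|\lesssim|z_j|^2$ and

$$p(s_{j+1})-p(s_j)=\eta_j^2b(p(s_j))+O(\eta_j^4).\tag{A8}$$

Subtract (A8) from (A6), and use the discrete Gronwall inequality with $\sum_j\eta_j^2\le T$. The result is $\max_k|\theta_k-p(s_k)|\mathbf 1_k\to0$ in probability. The steps are also uniformly $o_P(1)$, so the probability of leaving $K$ tends to zero.

For (7), sum the difference of (A6) and (A8) over $k\le j<l$. The drift terms contribute at most $\Delta_n(s_l-s_k)$, where $\Delta_n$ is a constant multiple of $\eta_1^2+\max_j|\theta_j-p(s_j)|$. The remainder is at most

$$e_{kl}=\Big|\sum_{k\le j<l}(Y_j+r_j)\Big|+|\theta_k-Q(\theta_k)|+|\theta_l-Q(\theta_l)|.$$

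For $k\ge n_0$, (A5) and (A7) give

$$\mathbb E[e_{kl}^2;E_n]\lesssim\sum_{j\ge k}\eta_j^3+\Big(\sum_{j\ge k}\eta_j^{5/2}\Big)^2+\eta_k\lesssim\eta_k.\qquad\blacksquare$$

### 3. Expansion of an Arbitrary Average

Put

$$\bar p=\sum_k\omega_kp(s_k),\qquad\bar\eta=\sum_k\omega_k\eta_k,\qquad S=\sum_k\omega_kz_k.$$

The first part of the following lemma adapts the linearization of [2] to a moving Hessian. The second part compares an average of outputs with the output of an average by a Taylor expansion, as in [16].

**Lemma.** *Under the hypotheses of Theorem 1, for every averaging scheme there are a random vector $G$ and a deterministic positive semidefinite matrix $\Gamma$ with the following properties.*

*(i) We have $S=G+O_P(\bar\eta)$, $G=O_P(\rho)$ and $\operatorname{tr}\Gamma\lesssim\rho^2$. Along any subsequence on which $\Gamma/\rho^2\to\Gamma_\infty$, the vector $G/\rho$ converges in law to $N(0,\Gamma_\infty)$. Under Assumption 2, $\operatorname{tr}\Gamma\asymp\rho^2$.*

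*(ii) We have $|z(\bar p)|\lesssim v$ and*

$$z(\bar\theta)=z(\bar p)+G+o_P(\rho+v).\tag{A9}$$

**Proof of (i).** Define matrix functions on $M$ and scalars by

$$F_j=\sum_{k\ge j}\omega_k\prod_{i=j}^{k-1}(I-\eta_i\tilde H),\qquad N_j=\sum_{k\ge j}\omega_ke^{-\mu(t_k-t_j)/2},$$

with $F_{n+1}=0$ and $N_{n+1}=0$. Then $F_j=\omega_jI+F_{j+1}(I-\eta_j\tilde H)$.

Each product, and its first two derivatives, are $O\big((1+t_k-t_j)^2e^{-\mu(t_k-t_j)}\big)$. Hence $\Psi_j(\theta)=F_j(\pi(\theta))z(\theta)$ has $C^2$ norm $O(N_j)$. On $K$,

$$D\Psi_j\nabla L=F_jHz+O(N_j|z|^2).$$

Set $Z_j=-\eta_jD\Psi_{j+1}(\theta_j)\xi_j\mathbf 1_j$ and $G=\sum_jZ_j$. On $E_n$, Taylor's formula and the recursion for $F_j$ give

$$\Psi_{j+1}(\theta_{j+1})-\Psi_j(\theta_j)=-\omega_jz_j+Z_j+O\big(N_{j+1}(\eta_j|z_j|^2+\eta_j^2|g_j|^2)\big).$$

Sum over $j$. The boundary term is $O(N_1)$, which is $O(\bar\eta)$ by the burn-in and (A2). Since $\zeta_j\le\zeta_ke^{\mu(t_k-t_j)/3}$ for $j\le k$, the total remainder has expectation on $E_n$ at most a constant times

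$$\sum_jN_{j+1}\eta_j\zeta_j\lesssim\sum_k\omega_k\zeta_k\sum_{j<k}\eta_je^{-\mu(t_k-t_j)/6}\lesssim\bar\eta.$$

Thus $S=G+O_P(\bar\eta)$.

Let $q_a=h_a^{1/2}\omega(I_a)$, so that $\sum_aq_a^2=\rho^2$. For $j\in I_a$, (A2) gives

$$h_a^{1/2}N_{j+1}\lesssim\sum_{i\ge0}q_{a+i}e^{-\mu i/3}.$$

Young's convolution inequality and (A3) then yield

$$\sum_j\eta_j^2N_{j+1}^2\lesssim\rho^2,\qquad\max_j\eta_j^2N_{j+1}^2\lesssim\eta_1\rho^2.$$

In particular, $\mathbb E|G|^2\lesssim\rho^2$ and $\sum_j\mathbb E|Z_j|^4\lesssim\eta_1\rho^4$. On $E_n$, the conditional covariances of the $Z_j$ sum to $\Gamma+O(\Delta_n\rho^2)$, where

$$\Gamma=\sum_j\eta_j^2\,(F_{j+1}CF_{j+1})(p(s_j)).\tag{A10}$$

This matrix has trace $O(\rho^2)$, and the martingale central limit theorem applies.

Under Assumption 2, $\operatorname{tr}C$ is bounded below on the curve. If $\omega(I_a)>0$, then $a\ge1$, and every $j\in I_{a-1}$ satisfies $F_{j+1}\succeq e^{-4/\mu}\omega(I_a)I$. By (A3) and monotonicity, $\sum_{j\in I_{a-1}}\eta_j^2\gtrsim h_a$. Summing over $a$ gives $\operatorname{tr}\Gamma\gtrsim\rho^2$.

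**Proof of (ii).** For points $y_k$ with weighted mean $\bar y$, define

$$J(y)=\sum_k\omega_kz(y_k)-z(\bar y).$$

By Taylor's formula,

$$J(y)=\sum_k\omega_k\int_0^1(1-r)\,D^2z\big(\bar y+r(y_k-\bar y)\big)[y_k-\bar y,y_k-\bar y]\,dr.$$

Let $d_k=p(s_k)-\bar p$ and $e_k=\theta_k-\bar\theta-d_k$. We use the identity

$$\sum_k\omega_k|y_k-\bar y|^2=\tfrac12\sum_{k,l}\omega_k\omega_l|y_k-y_l|^2.$$

Together with the Lipschitz continuity of $p$ and (7), it gives

$$\sum_k\omega_k|d_k|^2\lesssim v,\qquad\sum_k\omega_k|e_k|^2=o_P(v)+O_P(\bar\eta).$$

In particular, $J(p)=-z(\bar p)$ is $O(v)$.

We next show that $\bar\eta=o(\rho+v)$. Split the indices according to whether $|s_k-\bar s|\le\delta$. By (A3), the blocks that meet this interval satisfy $\sum h_a\lesssim\delta+\eta_1$. Apply Cauchy–Schwarz to these blocks and Chebyshev's inequality to the other indices. This gives

$$\bar\eta\lesssim\rho(\delta+\eta_1)^{1/2}+\eta_1v/\delta^2.$$

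The choice $\delta=\eta_1^{1/3}$ proves the claim.

Since $D^2z$ is bounded and Lipschitz, on $E_n$ we have

$$|J(\theta)-J(p)|\lesssim\sum_k\omega_k\big(\Delta_n|d_k|^2+|d_k||e_k|+|e_k|^2\big)=o_P(\rho+v).$$

Now (A9) follows from $z(\bar\theta)=S-J(\theta)$ and part (i). $\blacksquare$

### 4. Proof of Theorem 2

For uniform weights on the last $m\le n/2$ iterates, (A3) gives

$$\rho^2\le\max_ah_a\,\omega(I_a)\lesssim1/m.\tag{A11}$$

Take $m=\lfloor n/2\rfloor$. Then $\bar\eta^2\le\sum_k\omega_k\eta_k^2\lesssim1/n$, so $S=O_P(n^{-1/2})$ by the lemma.

If $M$ is affine, then $\operatorname{dist}(\bar\theta,M)=|S|$ on $E_n$. Moreover, $\bar\theta$ is within $\Delta_n$ of the convex hull of the curve, which is a compact subset of $M$. Hence $\mathcal E=O_P(1/n)$.

The cooldown in part (2) is admissible and has $\eta_n\le1/(\varepsilon_0\phi n)$. The claim follows from the last assertion of Theorem 1. $\blacksquare$

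### 5. Proof of Theorem 3

**Part I: the loss of a given scheme.** It suffices to show that every subsequence has a further subsequence on which (8) holds. We may therefore assume that $v$ converges. Note that $\rho^2\le\eta_1\to0$ and $\bar\theta-\bar p\to0$ in probability.

If the limit of $v$ is positive, then $\mathcal E=L(\bar p)-L_*+o_P(1)$. The deterministic term is bounded above by continuity and bounded below by Assumption 2. This gives (8).

If $v\to0$, then $\bar p\in K$, and $\bar\theta\in K$ with probability tending to one. On that event $\mathcal E\asymp|z(\bar\theta)|^2$. Assumption 2 and the lemma give $|z(\bar p)|\asymp v$. Pass to a subsequence on which

$$\frac{\rho}{\rho+v}\to r,\qquad\frac{z(\bar p)}{\rho+v}\to B,\qquad\frac\Gamma{\rho^2}\to\Gamma_\infty\ne0.$$

By (A9), $z(\bar\theta)/(\rho+v)$ converges in law to $N(B,r^2\Gamma_\infty)$. If $r>0$, this law has no atoms. If $r=0$, it is the point mass at $B\ne0$. In both cases the limit is almost surely finite and nonzero, which proves (8).

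**Part II: the upper bound in (9).** Write $D_m=\sum_{k>n-m}\eta_k^2$. Restricting the minimum in $R_n$ to $m\le n/2$ changes it by at most a factor of 3. Uniform weights on the last $m$ iterates have $v\le D_m^2$ and satisfy (A11). Hence $\min_\omega(\rho^2+v^2)\lesssim R_n$.

**Part III: the lower bound in (9).** For any scheme, let $\mathcal J=\{k:|s_k-\bar s|\le2\sqrt v\}$. This is an interval of indices, and $\omega(\mathcal J)\ge3/4$ by Chebyshev's inequality. Write $|\mathcal J|=m+1$. Since the schedule is nonincreasing, $D_m\le4\sqrt v$.

By Cauchy–Schwarz,

$$\frac9{16}\le\rho^2\sum_{a:\,I_a\cap\mathcal J\ne\emptyset}\frac1{h_a}\lesssim\rho^2\Big(m+\frac1{\eta_n}\Big).$$

Here we used (A3) for the interior blocks and $h_a\ge\eta_n$ for the two end blocks.

If $m\ge1/\eta_n$, then $\rho^2+v^2\gtrsim1/m+D_m^4\ge R_n$.

Otherwise, $\rho^2\gtrsim\eta_n$. Take $m'=\lceil1/(4\eta_n)\rceil$, which is at most $n$ by (A2). By (6), the last $m'$ rates are at most $2\eta_n$. Thus $R_n\le1/m'+D_{m'}^4\lesssim\eta_n\lesssim\rho^2$. $\blacksquare$

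### 6. Proof of Theorem 4

Fix a subsequence on which $\eta^{-8/5}\mathcal E$ converges in law. If $(\rho+v)\eta^{-4/5}$ is unbounded on it, the limit is $+\infty$ by Theorem 3. Otherwise, we may assume that

$$v\eta^{-4/5}\to y,\qquad\Gamma\eta^{-8/5}\to\Gamma_*.$$

From now on, evaluate $H$, $C$ and $\kappa$ at $p(T_1)$. Locality, (A1) and (A9) show that $\eta^{-4/5}z(\bar\theta)$ converges in law to $N(y\kappa/2,\Gamma_*)$. Since $\bar\theta\to p(T_1)$ in probability, the limit of $\eta^{-8/5}\mathcal E$ has mean

$$\beta y^2/8+\tfrac12\operatorname{tr}(H\Gamma_*).\tag{A12}$$

**The variance term.** In (A10) we may replace $p(s_j)$ by $p(T_1)$ at a cost of $o(\rho^2)$. Indeed, indices more than $\eta^{-1}\log^2n$ steps before the window contribute less than any power of $1/n$, while $\rho^2\gtrsim1/n$ by Cauchy–Schwarz, (A2) and (A3). For all other indices, $s_j\to T_1$ uniformly.

Diagonalize $H$ on the normal space, with eigenvalues $\lambda_i$. Then $\sum_iC_{ii}/\lambda_i=\alpha$, and

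$$\operatorname{tr}(H\Gamma)=\sum_i\frac{C_{ii}}{\lambda_i}\sum_{j\in\mathbb Z}\big(u_j^{(i)}\big)^2+o(\rho^2),\qquad u^{(i)}_j=\eta\lambda_i\sum_{k>j}\omega_k(1-\eta\lambda_i)^{k-j-1}.\tag{A13}$$

The added terms with $j\le0$ are negligible by the burn-in. The sequence $u^{(i)}$ is the law of an index drawn from $\omega$, minus an independent geometric variable of mean $1/(\eta\lambda_i)$. Its variance is therefore

$$v\eta^{-4}+O(\eta^{-2})=(y+o(1))\eta^{-16/5}.$$

**The lower bound.** Every probability density $f$ with standard deviation $\sigma_f$ satisfies [14]

$$\sigma_f\int f^2\ge c_E:=\frac3{5\sqrt5}.$$

To check this, normalize $f$ to have mean 0 and variance $1/5$, and put $f_0(x)=\frac34(1-x^2)_+$. Then

$$\int f^2\ge2\int ff_0-\int f_0^2\ge\tfrac32\big(1-\tfrac15\big)-\tfrac35=\tfrac35.$$

Apply the inequality to the step density of $u^{(i)}$, whose variance exceeds that of $u^{(i)}$ by $1/12$. By (A13), $y>0$ and $\operatorname{tr}(H\Gamma_*)\ge\alpha c_E/\sqrt y$. Hence (A12) is at least

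$$\min_{y>0}\Big(\frac{\beta y^2}8+\frac{\alpha c_E}{2\sqrt y}\Big)=\frac58(\alpha c_E)^{4/5}\beta^{1/5}.$$

**Attainment.** Use (11) with a density $f$ of bounded variation on $[0,1]$ and $m\sim m_0\eta^{-8/5}$. This is a local scheme, and $y=\sigma_f^2m_0^2$.

For a shift by $g$ steps, $\|\omega_{\cdot+g}-\omega\|_2^2\lesssim g/m^2$. Jensen's inequality gives $\|u^{(i)}-\omega\|_2^2\lesssim1/(\eta m^2)=o(1/m)$. Hence $\|u^{(i)}\|_2^2\sim m^{-1}\int f^2$, and (A12) equals

$$\frac{\beta\sigma_f^4m_0^4}8+\frac{\alpha\int f^2}{2m_0}.$$

Its minimum is $\frac58(\alpha\sigma_f\int f^2)^{4/5}\beta^{1/5}$, attained at $m_0^5=\alpha\int f^2/(\beta\sigma_f^4)$. For the parabola, $\int f^2=6/5$ and $\sigma_f^2=1/20$. These values give (10) and $m_0^5=480\alpha/\beta$. $\blacksquare$

### 7. Proof of Theorem 5

Near $M$, both $U$ and $W$ have rank $h$. The differential of $(U,W)\mapsto UW$ then has kernel

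$$\{(UE,-EW):E\in\mathbb R^{h\times h}\}.$$

By the constant rank theorem, $M$ is an analytic submanifold with this tangent space. On $M$, the Hessian is the quadratic form

$$(\delta U,\delta W)\mapsto\|(\delta U\,W+U\,\delta W)\Sigma^{1/2}\|_F^2,$$

and the derivative of $\ell$ in that direction is $-\epsilon^{\mathsf T}(\delta U\,W+U\,\delta W)x$. This proves Assumption 1(a) and (c), and it shows that $C=\sigma^2H$. Assumption 1(b) follows from the moment conditions. Also,

$$\alpha=\sigma^2\operatorname{rank}H=\sigma^2h(d_x+d_y-h).$$

In (4) we have $\Omega=\frac{\sigma^2}2(I-P)$. Differentiating $H\tau=0$ along $M$, for tangent fields $\tau$, shows that $\nabla^3L$ vanishes on triples of tangent vectors. Therefore $b=-\frac{\sigma^2}4P\nabla\operatorname{tr}\nabla^2L$. On $M$,

$$\operatorname{tr}H=d_y\operatorname{tr}(W\Sigma W^{\mathsf T})+(\operatorname{tr}\Sigma)\|U\|_F^2.$$

Pairing $b=(UX,-XW)$ with each tangent vector $(UE,-EW)$ gives (12). Its solution is unique because $U^{\mathsf T}U$ and $WW^{\mathsf T}$ are positive definite.

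Differentiating $UW=A_*$ twice along (5) gives $U''W+UW''=2UX^2W$. This proves the formula for $\beta$, and it shows that $\kappa\ne0$ exactly when $X^2\ne0$.

The matrix $X$ is analytic on $M$. Along $(\lambda U,W/\lambda)$ with $\lambda\to\infty$, equation (12) gives $X\to-\frac{\sigma^2}2(\operatorname{tr}\Sigma)I$. Thus $X^2$ does not vanish identically on any component of $M$, and so it is nonzero almost everywhere. By (A1), Assumption 2 holds for small $T$ at all such starting points.

Finally, let $h=1$. Then $p(s)=(e^{\vartheta(s)}U_0,e^{-\vartheta(s)}W_0)$, where $\vartheta'=X$. The function $X$ is bounded on this orbit, so the solution exists for all $s$. If $X\ne0$ initially, uniqueness of solutions gives $X_{\min}:=\min_{[0,T]}|X|>0$.

At the point $\int p\,d\nu$, the product of the two layers is $\Lambda A_*$, where

$$\Lambda=\iint\cosh\big(\vartheta(s)-\vartheta(s')\big)\,d\nu(s)\,d\nu(s')\ge1+X_{\min}^2\operatorname{Var}\nu.$$

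The excess loss there is $\frac12(\Lambda-1)^2\|A_*\Sigma^{1/2}\|_F^2$. This proves Assumption 2 for every $T$. $\blacksquare$
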